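\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\Ab}{\mathbf A}\newcommand{\Bb}{\mathbf B}\newcommand{\Cb}{\mathbf C}
\newcommand{\Eb}{\mathbf E}\newcommand{\Gb}{\mathbf G}\newcommand{\Hb}{\mathbf H}
\newcommand{\Ib}{\mathbf I}\newcommand{\Yb}{\mathbf Y}\newcommand{\zero}{\mathbf 0}
\newcommand{\gb}{\mathbf g}\newcommand{\vb}{\mathbf v}
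\newcommand{\wb}{\mathbf w}\newcommand{\xb}{\mathbf x}
\newcommand{\bmeta}{\bm\eta}\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cV}{\mathcal V}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\EB}{\mathrm{EffectiveBias}}\newcommand{\EV}{\mathrm{EffectiveVar}}
\newcommand{\Risk}{\mathrm{Risk}}
\DeclareMathOperator{\tr}{tr}

\title{Beyond a Single Hop: Sharp Risk Bounds for Tail-Averaged SGD without a Feedback Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the largest excess risk of constant-stepsize tail-averaged stochastic gradient descent (SGD) over all linear regression problems with a given covariance $\Hb$, fourth-moment constant $\alpha$ and noise level. The result holds for every spectrum, initialization, burn-in length and averaging window, and for every stepsize $\gamma\le1/(2\lambda_1)$. \citet{zhao2026} obtained matching bounds under a spectral feedback condition, which they verified for stepsizes of order $T^{-1/2}$ at horizon $T$, and for small fixed stepsizes under power-law spectra. We remove this condition. Our formula mixes their bound over shortened burn-in periods, with weights given explicitly by the spectrum and the root of a truncated characteristic equation. Every elliptical design of kurtosis $\alpha$ attains it. In particular, Gaussian features are the worst case for $\alpha=3$, even when the risk is exponentially small. Two closed forms follow. For arbitrary spectra and $\gamma\lesssim1/(\alpha\tr(\Hb))$, their upper bound holds once it is evaluated at the stepsize $(1-O(\alpha\gamma\tr(\Hb)))\gamma$, and this order of correction is optimal. For infinite spectra with $\sup_i i\lambda_i\log(1/\lambda_{i+1})<\infty$, no correction is needed, at any horizon, up to the exact stability threshold.
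\end{abstract}

\section{Introduction}\label{sec:intro}
In least-squares regression, the risk of constant-stepsize SGD can be described in terms of the covariance $\Hb$ and the initial error, without reference to the dimension \citep{dieuleveut2016,zou2021}. Tail averaging runs $s$ burn-in steps and then averages $N$ iterates \citep{jain2018}. The burn-in is meant to erase the initial error. However, the randomness of the features keeps turning part of that error into variance, and the difficulty lies in measuring how much of this variance survives.

The upper and lower bounds of \citet{zou2021} disagree on this quantity. The sharpest result we know of is due to \citet{zhao2026}. With upper and lower fourth-moment constants $\alpha,\beta$ and noise level $\sigma^2$, they prove in the well-specified model that
\begin{equation}\label{eq:zlg}
\beta\cS_{s,N}+\sigma^2\cV_{s,N}\le\EV\le\frac{\alpha\cS_{s,N}+\sigma^2\cV_{s,N}}{1-\chi_{s,N}}
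\qquad\text{if }\chi_{s,N}<1 .
\end{equation}
Here $\cS_{s,N}$ and $\cV_{s,N}$ are explicit spectral sums that account for one random perturbation, or one \emph{hop}. The feedback coefficient $\chi_{s,N}$ bounds the effect of one more hop. They verify $\chi_{s,N}\le1/2$ in two cases: for stepsizes of order $(s+N)^{-1/2}$, and for small fixed stepsizes when $\lambda_i\asymp i^{-a}$. This leaves open the case of a fixed stepsize and a general spectrum.

\paragraph{Why the Feedback Condition Is Hard to Remove.}
There are two obstacles.
\begin{enumerate}
\item \emph{Repeated hops change the exponential rate.} For isotropic Gaussian features, $\EV$ exceeds $\cS_{s,N}$ by a factor exponential in $s$ (Proposition~\ref{prop:sep}). Moreover, two distributions with the same $\Hb,\alpha,\beta$ can have exponentially different risks \citep[Proposition~4.7]{zhao2026}. An unconditional upper bound in terms of $\Hb$ and $\alpha$ can therefore at best match the worst distribution, separately for each instance.
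\item \emph{The usual relaxation loses a constant at every hop.} Existing proofs replace $\EE[\xb\xb^\top\Ab\xb\xb^\top]$ by $\alpha\tr(\Hb\Ab)\Hb$ at each step. For $\xb\sim\cN(\zero,\Ib_d)$ this turns the contraction factor $(1-\gamma)^2+(d+1)\gamma^2$ into $(1-\gamma)^2+3d\gamma^2$, which is an exponential loss. Nor can one substitute the fourth moments of an elliptical law. A uniform vector in $\{\pm1\}^2$ has $\alpha=2$ and $\EE[x_1^2x_2^2]=1$, whereas the elliptical value is $\alpha/3$.
\end{enumerate}

\paragraph{Main Contributions.}
Table~\ref{tab:1} compares the following results with \eqref{eq:zlg}.
\begin{itemize}
\item \textbf{Matching Bounds without a Feedback Condition:} We give an explicit functional that bounds $\EV$ from above for every admissible distribution (Theorem~\ref{thm:upper}), and from below for every elliptical design (Theorem~\ref{thm:lower}). The constants are universal. This identifies the worst-case risk of every instance (Corollary~\ref{cor:worst}).
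\item \textbf{Horizon-Independent Stepsizes for Arbitrary Spectra:} If $\gamma\le1/(12\alpha\tr(\Hb))$, the single-hop upper bound holds for every spectrum when evaluated at a slightly smaller stepsize. With label noise, the correction can be dropped if $\gamma$ is reduced by the logarithm of the signal-to-noise ratio (Corollary~\ref{cor:all}).
\item \textbf{Single-Hop Bounds up to the Stability Threshold:} A weak one-sided condition on the eigenvalues replaces two-sided polynomial decay, and the stepsize may approach the exact stability threshold (Corollary~\ref{cor:stable}).
\end{itemize}

\paragraph{Notation.}
We work in a real separable Hilbert space of dimension $d\le\infty$. Bold letters are vectors and operators, $\preceq$ is the positive semidefinite (PSD) order, and $\|\wb\|_{\Ab}^2=\wb^\top\Ab\wb$. Super-operators act on the self-adjoint Hilbert--Schmidt operators, which carry the inner product $\la\Ab,\Bb\ra=\tr(\Ab\Bb)$. A super-operator $\cA$ is \emph{order preserving} if it maps PSD operators to PSD operators. It is \emph{nonnegative definite} if it is self-adjoint and $\la\Ab,\cA\Ab\ra\ge0$ for all $\Ab$. In our estimates, $C$ and the constants in $\lesssim$ and $\asymp$ are universal. We have not tried to make them small.

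\section{Related Work}
\paragraph{Risk Bounds for Averaged SGD.}
The operator approach to constant-stepsize least squares was developed by \citet{bach2013}, \citet{defossez2015}, \citet{dieuleveut2016} and \citet{jain2018}. \citet{zou2021} gave instance-dependent bounds for full and tail averaging, and \citet{li2025} treated exponential moving averages and more general weights. Both leave a gap in the variance generated by the initial error. The closest work is \citet{zhao2026}. We use their trajectory decomposition, their pair-midpoint identity and their evaluation of $\cS_{s,N}$ and $\cV_{s,N}$.

\paragraph{Exact Recursions and Volterra Equations.}
For Gaussian features, the second moments obey a closed recursion that is classical in adaptive filtering \citep{feuer1985}. \citet{paquette2021} described high-dimensional SGD by a Volterra equation and related its rate to a Malthusian exponent. Reductions of such equations to their first-order term under power laws appear in \citet{paquette2024} and \citet{li2025functional}. More recently, \citet{wang2026} characterized when the forcing term and the kernel follow power laws, and \citet{colomban2026} computed the risk for discretely distributed features. For Gaussian designs, then, our contribution is a uniform evaluation of a known recursion. For general designs there is no closed scalar recursion, and we show that the elliptical one still controls the risk.

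\paragraph{Renewal Theory and Gaussian Averaging.}
A defective renewal sequence is classically governed either by a Cram\'er root \citep{feller1971} or by one big jump \citep{chover1973}. Approximations that add the two contributions are known for queues in heavy traffic \citep{olvera2011}, and \citet{denisov2014} use a truncated Cram\'er equation for this purpose. Our weights borrow this form. Those results are asymptotic and assume regular tails, whereas we need nonasymptotic bounds for an arbitrary spectrum and for operator-valued dynamics. Averaging a kurtosis bound over a Gaussian direction is a known device in covariance estimation \citep{catoni2016,oliveira2016}.

\section{Problem Setup and Preliminaries}\label{sec:setup}
\subsection{Tail-Averaged Stochastic Gradient Descent}
Let $(\xb_t,y_t)_{t\ge1}$ be independent samples from a distribution $\cD$, and let $L(\wb)=\frac12\EE(y-\la\wb,\xb\ra)^2$. Fix a deterministic $\wb_0$ and integers $s\ge0$, $N\ge1$, and put $T=s+N-1$. The algorithm is
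\[
\wb_t=\wb_{t-1}+\gamma(y_t-\la\wb_{t-1},\xb_t\ra)\xb_t,\qquad
\overline\wb=\sum_{t=0}^T\pi_t\wb_t,\qquad \pi_t=\frac{\mathbf 1\{t\ge s\}}N .
\]

\subsection{Model Assumptions}
The first three assumptions are those of \citet{zou2021} and \citet{zhao2026}.

\begin{assumption}[Regularity]\label{ass:1}
The operator $\Hb=\EE[\xb\xb^\top]$ has finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The risk has a unique minimizer $\wb^*$, and $L(\wb^*)<\infty$.
\end{assumption}

\begin{assumption}[Fourth-Moment Upper Bound]\label{ass:2}
For some $\alpha\ge3/2$ and all $\Ab\succeq\zero$,
\[
\cM\Ab:=\EE[(\xb^\top\Ab\xb)\xb\xb^\top]\preceq\alpha\tr(\Hb\Ab)\Hb .
\]
\end{assumption}

The restriction $\alpha\ge3/2$ is automatic when $d\ge2$ (Lemma~\ref{lem:gauss}).

\begin{assumption}[Noise]\label{ass:3}
The residual $\xi=y-\la\wb^*,\xb\ra$ satisfies $\bSigma:=\EE[\xi^2\xb\xb^\top]\preceq\sigma^2\Hb$.
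\end{assumption}

The model is \emph{well specified} if $\xi$ is independent of $\xb$, with mean zero and variance $\sigma^2$. The lower bound uses this property and the next assumption.

\begin{assumption}[Fourth-Moment Lower Bound]\label{ass:4}
For some $\kappa>0$, $\zeta\ge0$ and all $\Ab\succeq\zero$,
\[
\cM\Ab-\Hb\Ab\Hb\succeq\kappa\tr(\Hb\Ab)\Hb+\zeta\Hb\Ab\Hb .
\]
\end{assumption}

The choice $(\kappa,\zeta)=(\beta,0)$ gives the assumption used in the two papers above. We call a design \emph{elliptical with kurtosis $\alpha$} if
\begin{equation}\label{eq:ell}
\cM\Ab=\frac\alpha3\bigl(\tr(\Hb\Ab)\Hb+2\Hb\Ab\Hb\bigr).
\end{equation}
Centered elliptically distributed vectors with finite fourth moments have this form, and Gaussian vectors have $\alpha=3$. Since $\Hb\Ab\Hb\preceq\tr(\Hb\Ab)\Hb$ for $\Ab\succeq\zero$, such a design satisfies Assumption~\ref{ass:2}. It satisfies Assumption~\ref{ass:4} with equality for
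\begin{equation}\label{eq:par}
(\kappa,\zeta)=(\alpha/3,\ 2\alpha/3-1).
\end{equation}
\textbf{Throughout the paper, $0<\gamma\le1/(2\lambda_1)$.} We write $\mu_i=\gamma\lambda_i$ and $c_i=(1-\mu_i)^2\in[1/4,1)$.

\subsection{Bias-Variance Decomposition and Single-Hop Functionals}
Let $\Gb=\Ib-\gamma\Hb$ and $\bmeta_0=\wb_0-\wb^*$. Split $\wb_t-\wb^*=\bmeta_t^{\rm b}+\bmeta_t^{\rm v}$, where $\bmeta_0^{\rm b}=\bmeta_0$, $\bmeta_0^{\rm v}=\zero$ and
\[
\bmeta_t^{\rm b}=(\Ib-\gamma\xb_t\xb_t^\top)\bmeta_{t-1}^{\rm b},\qquad
\bmeta_t^{\rm v}=(\Ib-\gamma\xb_t\xb_t^\top)\bmeta_{t-1}^{\rm v}+\gamma\xi_t\xb_t .
\]
With bars denoting $\pi$-averages, set
\[
\EB=\frac12\Bigl\|\sum_{t=0}^T\pi_t\Gb^t\bmeta_0\Bigr\|_{\Hb}^2,\qquad
\EV=\frac12\EE\|\overline\bmeta^{\rm b}-\EE\overline\bmeta^{\rm b}\|_{\Hb}^2+\frac12\EE\|\overline\bmeta^{\rm v}\|_{\Hb}^2 .
\]
The excess risk $\Risk(\cD):=\EE L(\overline\wb)-L(\wb^*)$ equals $\frac12\EE\|\overline\bmeta^{\rm b}+\overline\bmeta^{\rm v}\|_{\Hb}^2$. Hence
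\begin{equation}\label{eq:bv}
\Risk(\cD)\le2\,\EB+2\,\EV .
\end{equation}
In the well-specified model, the cross term has mean zero given the features, so $\Risk(\cD)=\EB+\EV$.

Following \citet{zhao2026}, define for real $h\ge0$ and integer $t$
\[
k(h)=\sum_i\lambda_i^2c_i^h,\quad b_t=\|\Gb^t\bmeta_0\|_{\Hb}^2,\quad
q_t(\lambda)=\sum_{m=t}^T\pi_m(1-\gamma\lambda)^{m-t},\quad F_t=\sum_i\lambda_i^2q_t(\lambda_i)^2 .
\]
The single-hop functionals are
\[
\cS_{s,N}=\frac{\gamma^2}2\sum_{t=1}^Tb_{t-1}F_t,\qquad
\cV_{s,N}=\frac{\gamma^2}2\sum_{t=1}^TF_t,\qquad
\Phi(\gamma)=\alpha\cS_{s,N}+\sigma^2\cV_{s,N}.
\]
Let $\omega_j$ be the coordinates of $\bmeta_0$ in the eigenbasis of $\Hb$. For $N\ge2$, the spectral evaluation lemma of \citet[Appendix~A.2]{zhao2026} states that
\begin{align}
\cS_{s,N}&\asymp\sum_{i,j}\min\{N^{-2},\mu_i^2\}\lambda_j\omega_j^2
\Bigl[c_j^s\min\{N,\mu_j^{-1}\}+\max\{c_i,c_j\}^{s-1}\min\{s,|\mu_i-\mu_j|^{-1}\}\Bigr],\label{eq:S}\\
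\cV_{s,N}&\asymp\sum_i\min\{N^{-1},\ \mu_i,\ (s+N)\mu_i^2\}.\label{eq:V}
\end{align}
Our proofs use only \eqref{eq:V}, and only for Corollary~\ref{cor:all}(2).

\section{Main Results}\label{sec:main}
Section~\ref{sec:4.1} gives the matching bounds, Section~\ref{sec:4.2} derives closed forms from them, and Section~\ref{sec:4.3} shows the limits of those closed forms.

Fix $\kappa>0$ and $\zeta\ge0$. For $m,n\ge1$, define
\[
a_i=c_i+\zeta\mu_i^2,\qquad p_m=\kappa\sum_i\mu_i^2a_i^{m-1},\qquad
P_n(z)=\sum_{m=1}^{\lceil n/2\rceil}p_mz^m ,
\]
and let $z_n$ be the unique positive solution of $P_n(z)=1$. The \emph{delay weights} are $\Gamma_0=1$ and
\begin{equation}\label{eq:Gamma}
\Gamma_n=\frac1{z_n^{n+1}P_n'(z_n)}+\sum_{i:\ c_iz_n\ge e^{1/n}}\frac{\kappa\mu_i^2c_i^{n-1}}{\bigl(1-P_n(1/c_i)\bigr)^2},\qquad n\ge1 .
\end{equation}
They depend only on $\gamma\Hb$, $\kappa$ and $\zeta$. For a nonnegative sequence $v$, put
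\begin{equation}\label{eq:R}
\cR[v]=\frac{\gamma^2}2\sum_{n=0}^{T-1}v_n\sum_{t=1}^{T-n}(\kappa b_{t-1}+\sigma^2)F_{t+n}.
\end{equation}
We write $\cR_{\kappa,\zeta}=\cR[\Gamma]$, and $\cR_\alpha$ for its value at the parameters \eqref{eq:par}.

\subsection{Upper and Lower Bounds of Excess Risk}\label{sec:4.1}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for all $\gamma\le1/(2\lambda_1)$, $\wb_0$, $s\ge0$ and $N\ge1$,
\[
\EV\le C\,\cR_\alpha,\qquad\text{and hence}\qquad\Risk(\cD)\le2\,\EB+2C\,\cR_\alpha ,
\]
where $C$ is a universal constant.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
In the well-specified model, under Assumptions~\ref{ass:1}, \ref{ass:2} and~\ref{ass:4}, for all $\gamma\le1/(2\lambda_1)$, $\wb_0$, $s\ge0$ and $N\ge1$,
\[
\Risk(\cD)-\EB=\EV\ge\frac1{1157}\,\cR_{\kappa,\zeta}.
\]
\end{theorem}

\begin{corollary}[Worst-Case Risk of Every Instance]\label{cor:worst}
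Fix $\Hb$, $\wb^*$, $\alpha$ and $\sigma^2$, and suppose that the class $\mathfrak D$ of distributions satisfying Assumptions~\ref{ass:1}--\ref{ass:3} with these parameters is nonempty. Then $\mathfrak D$ contains a well-specified model $\cD_*$ whose design is elliptical with kurtosis $\alpha$. For every such model and all $\gamma\le1/(2\lambda_1)$, $\wb_0$, $s\ge0$ and $N\ge1$,
\[
\sup_{\cD\in\mathfrak D}\Risk(\cD)\ \asymp\ \Risk(\cD_*)\ \asymp\ \EB+\cR_\alpha .
\]
\end{corollary}

Thus no upper bound valid under Assumptions~\ref{ass:1}--\ref{ass:3} and depending only on these parameters can beat Theorem~\ref{thm:upper}, on any instance, by more than a universal factor. This applies in particular to the upper bound in \eqref{eq:zlg}. The lower bound in \eqref{eq:zlg} is the $n=0$ term of $\cR_{\beta,0}$.

\paragraph{Structure and Interpretation of the Bounds.}
For $n\le s$, the $n$th term of $\cR_{\kappa,\zeta}$ equals
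\[
\Gamma_n\bigl(\kappa\cS_{s-n,N}+\sigma^2\cV_{s-n,N}\bigr).
\]
Repeated hops therefore shorten the burn-in by the time $n$ between the first and the last hop. The two parts of \eqref{eq:Gamma} correspond to two ways of spending this time.
\begin{itemize}
\item \emph{Many short stays:} The error keeps hopping and decays at the collective rate $1/z_n$. This gives the first term.
\item \emph{One long stay:} The error spends more than half of the time in a single slow mode $i$. The hops before and after that stay each contribute a factor $(1-P_n(1/c_i))^{-1}$.
\end{itemize}

\subsection{Closed-Form Bounds at Horizon-Independent Stepsizes}\label{sec:4.2}
The next two corollaries bound $\EV$ by $\Phi$, which \eqref{eq:S} and \eqref{eq:V} give in closed form. A bound by a multiple of $\Phi(\gamma)$ matches the lower bound in \eqref{eq:zlg}, which needs no feedback condition, up to a further factor $\alpha/\beta$. In that case the bounds are sharp for \emph{each} well-specified distribution that satisfies Assumption~\ref{ass:4} with $(\beta,0)$.

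\begin{corollary}[Arbitrary Spectra]\label{cor:all}
Suppose Assumptions~\ref{ass:1}--\ref{ass:3} hold and $\varepsilon:=6\alpha\gamma\tr(\Hb)\le1/2$.
\begin{enumerate}
\item For all $\wb_0$, $s\ge0$ and $N\ge1$, we have $\EV\le C\,\Phi((1-\varepsilon)\gamma)$.
\item If $\sigma>0$ and $\gamma\le\bigl[24\alpha\tr(\Hb)\log(e+\alpha\|\bmeta_0\|_{\Hb}^2/\sigma^2)\bigr]^{-1}$, then $\EV\le C\,\Phi(\gamma)$ for all $s\ge0$ and $N\ge2$.
\end{enumerate}
\end{corollary}

To reach larger stepsizes, define
\[
\rho=\sum_i\frac{\alpha\gamma\lambda_i}{6-2\alpha\gamma\lambda_i},\qquad
\Lambda=\sup_{i}\ \alpha\gamma\,i\lambda_i\log\frac1{\gamma\lambda_{i+1}} .
\]
We set $\rho=\infty$ if $\alpha\gamma\lambda_1\ge3$. If $d<\infty$, the supremum is over $i\le d$, with $\lambda_{d+1}:=\lambda_de^{-\gamma\lambda_dT}$. For the parameters \eqref{eq:par} we have $1-a_i=2\mu_i(1-\kappa\mu_i)$, so $\rho=\sum_{m\ge1}p_m$. A sufficient condition for $\rho<1$ is $\alpha\gamma(\tr(\Hb)+2\lambda_1)<6$.

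\begin{corollary}[Up to the Stability Threshold]\label{cor:stable}
Suppose Assumptions~\ref{ass:1}--\ref{ass:3} hold, $\gamma\le1/(2\lambda_1)$, $\rho\le\rho_0<1$ and $\Lambda\le\Lambda_0<\infty$. Then $\EV\le K\,\Phi(\gamma)$, where $K$ depends only on $\rho_0$ and $\Lambda_0$.
\end{corollary}

When $d=\infty$, the quantity $\Lambda$ does not depend on the horizon, and it is finite as soon as $\sup_ii\lambda_i\log(1/\lambda_{i+1})<\infty$. This covers every spectrum with $\exp(-Bi^{a-1})\le\lambda_i\le Bi^{-a}$ for some $a>1$ and $B>0$, however irregular. It also covers $\lambda_i=i^{-1}\log^{-a}(i+1)$ with $a>1$, and lacunary spectra such as $\lambda_i=\exp(-2^i)$.

\subsection{Separation Examples and Comparison with Prior Bounds}\label{sec:4.3}

\begin{proposition}[Limits of the Single-Hop Formula]\label{prop:sep}
Let $N=1$.
\begin{enumerate}
\item Let $\xb\sim\cN(\zero,\Ib_d)$, $\sigma=0$ and $\bmeta_0\ne\zero$. Then $\EV/\Phi(\gamma)$ grows exponentially in $s$. If $0<\gamma'\le\gamma$ and $\EV/\Phi(\gamma')$ is bounded in $s$, then $1-\gamma'/\gamma\ge\alpha\gamma\tr(\Hb)/6$, where $\alpha=3$.
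\item For any spectrum with $\rho\ge1$, consider the model $\cD_*$ with $\sigma>0$ and $\bmeta_0=\zero$. As $s\to\infty$, we have $\EV\to\infty$ while $\Phi(\gamma)$ stays bounded.
\end{enumerate}
\end{proposition}

So the correction in Corollary~\ref{cor:all}(1) has the optimal order, and neither the condition on $\rho$ nor the one on $\Lambda$ can be deleted from Corollary~\ref{cor:stable}.

\begin{table}[t]
\centering\small
\caption{Regimes with matching bounds. All rows assume $\gamma\le1/(2\lambda_1)$. ``Each'' means each well-specified distribution with fourth-moment constants $\alpha,\beta$, and $\mathrm{SNR}=\alpha\|\bmeta_0\|_{\Hb}^2/\sigma^2$.}\label{tab:1}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Result&Spectrum&Stepsize&Distributions\\
\midrule
\citet{zhao2026}&any&$\gamma\lesssim(\alpha T\tr(\Hb^2))^{-1/2}$&each\\
\citet{zhao2026}&power law&small and fixed&each\\
\midrule
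Corollary~\ref{cor:worst}&any&any&worst case, elliptical\\
Corollary~\ref{cor:all}(2)&any&$\gamma\lesssim(\alpha\tr(\Hb)\log(e+\mathrm{SNR}))^{-1}$&each\\
Corollary~\ref{cor:stable}&$\Lambda\le\Lambda_0$&$\rho\le\rho_0<1$&each\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Other Averaging Schemes]
The proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} and of Corollaries~\ref{cor:worst}, \ref{cor:all}(1) and~\ref{cor:stable} use only that $\pi$ is a deterministic probability vector. These results therefore hold, with the same constants, for the exponential moving average studied by \citet{li2025}.
\end{remark}

\section{Overview of Proof Techniques}\label{sec:overview}
Define the super-operators
\[
\cG\Ab=\Gb\Ab\Gb,\qquad
\cJ\Ab=\gamma^2\EE[(\xb\xb^\top-\Hb)\Ab(\xb\xb^\top-\Hb)]=\gamma^2(\cM\Ab-\Hb\Ab\Hb),\qquad\cA=\cG+\cJ .
\]
A hop is an application of $\cJ$. All three maps are order preserving and self-adjoint. They are bounded because $\EE\|\xb\|^4\le\alpha\tr(\Hb)^2$. In addition, $\cA$ is nonnegative definite, since
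\[
\la\Ab,\cA\Ab\ra=\tr(\Ab^2)-2\gamma\tr(\Hb\Ab^2)+\gamma^2\EE(\xb^\top\Ab\xb)^2\ge0 .
\]
We first reduce the risk to a scalar sequence. We then compare its generating function with the elliptical one, and finally recover the individual terms.

\subsection{Reduction to a Scalar Sequence}
Set $\psi_0=u_0=1$ and, for $n\ge1$,
\begin{equation}\label{eq:seq}
\psi_n=\alpha\gamma^2\la\Hb,\cA^{n-1}\Hb\ra,\qquad u_n=\sum_{m=1}^np_mu_{n-m},\qquad r_n=\kappa\gamma^2k(n-1)\le p_n .
\end{equation}
The sequence $\psi$ depends on the distribution. The renewal sequence $u$ depends only on $\gamma\Hb$, $\kappa$ and $\zeta$. Equivalently, $u_n$ is the sum of $p_{m_1}\cdots p_{m_j}$ over all compositions $n=m_1+\dots+m_j$ into positive parts.

\begin{lemma}[First-Hop and Last-Hop Decomposition]\label{lem:red}
Suppose Assumptions~\ref{ass:1}--\ref{ass:3} hold.
\begin{enumerate}
\item With the parameters \eqref{eq:par}, $\EV\le3\cR[\psi]$. If \eqref{eq:ell} holds, then $\psi_n=3u_n$ for $n\ge1$.
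\item In the well-specified model under Assumption~\ref{ass:4}, $\EV\ge\cR[u]$.
\item The sequences $(\psi_n)_{n\ge1}$ and $(u_n)_{n\ge0}$ are positive and log-convex, for any $\kappa>0$ and $\zeta\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:red}. It applies Assumption~\ref{ass:2} only to the first and last hops, so the loss does not accumulate.

\subsection{Gaussian Averaging and Truncated Resolvent Comparison}
Elliptical fourth moments do not dominate general ones in the PSD order. They do dominate as quadratic forms on the PSD cone.

\begin{lemma}[Gaussian Averaging]\label{lem:gauss}
Suppose the inequality in Assumption~\ref{ass:2} holds for some $\alpha>0$, and use \eqref{eq:par}. For every Hilbert--Schmidt $\Ab\succeq\zero$,
\begin{equation}\label{eq:form}
\la\Ab,\cJ\Ab\ra\le\kappa\gamma^2\la\Hb,\Ab\ra^2+\zeta\gamma^2\la\Ab,\Hb\Ab\Hb\ra .
\end{equation}
Moreover, $\alpha\ge3m/(m+2)$ for every finite $m\le d$, and there is a design with covariance $\Hb$ that satisfies \eqref{eq:ell}.
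\end{lemma}

\begin{proof}
The assumption gives $\EE\la\vb,\xb\ra^4\le\alpha\|\vb\|_{\Hb}^4$ for every $\vb$. Let $\Ab$ have finite rank, and draw $\gb\sim\cN(\zero,\Ab)$ independently of $\xb$. Then
\[
3\,\EE(\xb^\top\Ab\xb)^2=\EE\la\gb,\xb\ra^4\le\alpha\,\EE\|\gb\|_{\Hb}^4=\alpha\bigl(\la\Hb,\Ab\ra^2+2\la\Ab,\Hb\Ab\Hb\ra\bigr).
\]
This is \eqref{eq:form}, and the general case follows by continuity. Now let $\Ab$ be the inverse of $\Hb$ on its first $m$ eigenvectors and zero elsewhere. Jensen's inequality gives $3m^2\le\alpha(m^2+2m)$.

If $d<\infty$, take $\xb=R\sqrt d\,\Hb^{1/2}\vb$, with $\vb$ uniform on the unit sphere and $R$ independent of $\vb$. Choose $R$ with $\EE R^2=1$ and $\EE R^4=\alpha(d+2)/(3d)$, which is possible because this number is at least $1$. If $d=\infty$, then $\alpha\ge3$, and we take $\xb=R\gb$ with $\gb\sim\cN(\zero,\Hb)$ independent of $R$, $\EE R^2=1$ and $\EE R^4=\alpha/3$. Both designs satisfy \eqref{eq:ell}.
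\end{proof}

An inequality between quadratic forms does not pass to powers, but it does pass to resolvents. The ordinary resolvent is not enough here, because its radius of convergence is set by the slowest mode, however little weight that mode has. We therefore cap the time between consecutive hops at $n/2$. For fixed $n\ge1$ and $0<z<z_n$, write
\[
\ell=\lceil n/2\rceil,\qquad U(z)=\frac1{1-P_n(z)},\qquad W(z)=\sum_{j=0}^{\ell}\psi_jz^j .
\]

\begin{lemma}[Truncated Resolvent Comparison]\label{lem:res}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, with the parameters \eqref{eq:par}, we have $W(z)\le61\,U(z)$ for $0<z<z_n$.
\end{lemma}

\begin{proof}
Let $S(a,z)=\sum_{m=1}^\ell z^ma^{m-1}$, so that $P_n(z)=\kappa\sum_i\mu_i^2S(a_i,z)<1$. Put $\tilde z=z/(1+3/\ell)$ and
\[
\cK=\sum_{m=1}^\ell\tilde z^m\cG^{m-1},\qquad
\Yb=\sum_{j=0}^{\ell-1}(\cK\cJ)^j\cK\Hb\succeq\zero,\qquad\tau=\la\Hb,\Yb\ra>0 .
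\]
In the eigenbasis of $\Hb$, the map $\cK$ multiplies entry $(i,j)$ by $K_{ij}=S(\sqrt{c_ic_j},\tilde z)\ge\tilde z$. It is therefore invertible, and $\cK^{-1}\Yb\preceq\Hb+\cJ\Yb$. Take the inner product with $\Yb$ and apply \eqref{eq:form}:
\begin{equation}\label{eq:energy}
\sum_{i,j}\bigl(K_{ij}^{-1}-\zeta\mu_i\mu_j\bigr)Y_{ij}^2\le\tau+\kappa\gamma^2\tau^2 .
\end{equation}
Since $0\le\zeta\le2\kappa$, we have $(a_i-c_i)S(a_i,z)\le2P_n(z)\le2$. Lemma~\ref{lem:geo} then gives
\[
K_{ii}^{-1}-\zeta\mu_i^2\ge1/S(a_i,z)>0 .
\]
By Cauchy--Schwarz, $K_{ij}^{-1}\ge(K_{ii}K_{jj})^{-1/2}\ge\zeta\mu_i\mu_j$. So the off-diagonal terms of \eqref{eq:energy} are nonnegative and can be dropped. A second use of Cauchy--Schwarz yields
\[
\kappa\gamma^2\tau^2=\kappa\Bigl(\sum_i\mu_iY_{ii}\Bigr)^2\le P_n(z)\sum_i\frac{Y_{ii}^2}{S(a_i,z)}\le P_n(z)\,\tau\,(1+\kappa\gamma^2\tau).
\]
Rearranging gives $1+\kappa\gamma^2\tau\le U(z)$.

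Finally, expand $\sum_{j=1}^\ell\tilde z^j(\cG+\cJ)^{j-1}\Hb$ into words in $\cG$ and $\cJ$. Each word appears in the expansion of $\Yb$ with the same coefficient, and all terms of that expansion are PSD. Hence $\sum_{j=0}^\ell\psi_j\tilde z^j\le1+3\kappa\gamma^2\tau\le3U(z)$. Since $(z/\tilde z)^j\le e^3$ for $j\le\ell$ and $3e^3<61$, the lemma follows.
\end{proof}

\subsection{From Generating Functions to Individual Terms}

\begin{proposition}[Two-Sided Estimates for the Delay Weights]\label{prop:key}
Let $n\ge1$.
\begin{enumerate}
\item For every $\kappa>0$ and $\zeta\ge0$, we have $\Gamma_n\le1157\,u_n$.
\item Under Assumptions~\ref{ass:1} and~\ref{ass:2}, with the parameters \eqref{eq:par}, for every $0<z\le e^{-1/n}z_n$,
\begin{equation}\label{eq:free}
\psi_n\le C\biggl(\frac{U(z)}{nz^n}+\sum_{i:\ c_iz\ge1}\kappa\mu_i^2c_i^{n-1}U(1/c_i)^2\biggr).
\end{equation}
In particular, $\psi_n\le C\,\Gamma_n$.
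\end{enumerate}
\end{proposition}

To prove part (2), we cut each trajectory at the two hops surrounding a marked time. If the marked stay is long, Lemma~\ref{lem:res} controls both remaining pieces. If it is short, averaging over the marked time gives a bound in terms of $\psi_jz^j$ with $j\le15n/16$, and log-convexity absorbs that bound. The details are in Appendix~\ref{app:key}.

\section{Conclusion}
We have characterized the worst-case risk of tail-averaged SGD under the standard fourth-moment assumption, for every spectrum, initialization and horizon. Elliptical designs attain it up to a universal factor. The characterization also extends the single-hop formula to horizon-independent stepsizes well beyond power-law spectra. Our argument relies on powers of a single self-adjoint map, so it does not cover varying stepsizes or momentum. The best constant in the comparison with elliptical designs is also open.

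\appendix
\section{Trajectory Decomposition and Renewal Estimates}
\subsection{Proof of Lemma~\ref{lem:red}}\label{app:red}
We first recall the decomposition in \citet[Lemma~5.1]{zhao2026}. Let $\Bb_t$ and $\Cb_t$ be the second moments of $\bmeta_t^{\rm b}$ and $\bmeta_t^{\rm v}$, and put $\Eb_t=\Bb_t+\Cb_t$. Since $\EE[\xi\xb]=\zero$, the increments $\bmeta_t^{\rm b}-\Gb\bmeta_{t-1}^{\rm b}$ and $\bmeta_t^{\rm v}-\Gb\bmeta_{t-1}^{\rm v}$ are martingale differences. Their second moments are $\cJ\Bb_{t-1}$ and $\cJ\Cb_{t-1}+\gamma^2\bSigma$. The second has no cross term because $\bmeta_{t-1}^{\rm v}$ is centered and independent of $(\xb_t,y_t)$. The increment at time $t$ enters the average through $q_t(\Hb)$. Therefore
\begin{equation}\label{eq:exact}
\Eb_t=\cA\Eb_{t-1}+\gamma^2\bSigma,\qquad
\EV=\frac12\sum_{t=1}^T\bigl\la\Hb q_t(\Hb)^2,\ \cJ\Eb_{t-1}+\gamma^2\bSigma\bigr\ra .
\end{equation}
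Note that $\la\Hb q_t(\Hb)^2,\Hb\ra=F_t$ and $\la\Hb,\cG^t\Bb_0\ra=b_t$. Subtracting $\cG^t\Bb_0$ from the recursion and iterating gives
\begin{equation}\label{eq:et}
e_t:=\la\Hb,\Eb_t\ra=b_t+\sum_{n=1}^t\bigl\la\cA^{n-1}\Hb,\ \cJ\cG^{t-n}\Bb_0+\gamma^2\bSigma\bigr\ra .
\end{equation}

Next define
\[
\cG_*\Ab=\cG\Ab+\zeta\gamma^2\Hb\Ab\Hb,\qquad\cA_*\Ab=\cG_*\Ab+\kappa\gamma^2\la\Hb,\Ab\ra\Hb .
\]
The map $\cA_*$ is order preserving and nonnegative definite, and $p_m=\kappa\gamma^2\la\Hb,\cG_*^{m-1}\Hb\ra$. The identity $\cA_*^{n-1}=\cG_*^{n-1}+\sum_{m=1}^{n-1}\cA_*^{n-1-m}(\cA_*-\cG_*)\cG_*^{m-1}$ and induction show that
\begin{equation}\label{eq:ustar}
u_n=\kappa\gamma^2\la\Hb,\cA_*^{n-1}\Hb\ra,\qquad n\ge1 .
\end{equation}

\emph{Part (1).} For $\Ab\succeq\zero$ we have $\cJ\Ab+\gamma^2\bSigma\preceq\gamma^2(\alpha\la\Hb,\Ab\ra+\sigma^2)\Hb$. Using this in \eqref{eq:exact} and \eqref{eq:et} gives
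\[
\EV\le\frac{\gamma^2}2\sum_{t=1}^TF_t(\alpha e_{t-1}+\sigma^2),\qquad
\alpha e_t+\sigma^2\le\sum_{n=0}^t\psi_n(\alpha b_{t-n}+\sigma^2).
\]
Since $\alpha=3\kappa$, exchanging the sums yields $\EV\le3\cR[\psi]$. Under \eqref{eq:ell} we have $\cA=\cA_*$, so $\psi_n=3u_n$ by \eqref{eq:ustar}.

\emph{Part (2).} Now $\cJ\Ab+\gamma^2\bSigma\succeq\gamma^2(\kappa\la\Hb,\Ab\ra+\sigma^2)\Hb$ and $\cA\Ab\succeq\cA_*\Ab$ for $\Ab\succeq\zero$. By induction, $\cA^n\Hb\succeq\cA_*^n\Hb$. So both inequalities in the last display hold in reverse, with $\kappa$ and $u$ in place of $\alpha$ and $\psi$.

\emph{Part (3).} Positivity follows from $\psi_n\ge\alpha\gamma^2k(n-1)$ and $u_n\ge p_n$. Since $\cA$ and $\cA_*$ are nonnegative definite, Cauchy--Schwarz gives $\psi_n^2\le\psi_{n-1}\psi_{n+1}$ and $u_n^2\le u_{n-1}u_{n+1}$ for $n\ge2$. Also $u_0u_2=p_1^2+p_2\ge u_1^2$. \qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}
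Fix $n$ and write $M(z)=zP_n'(z)=\sum_{m\le\ell}mp_mz^m$. Expand $U(z)=\sum_{j\ge0}\bar u_jz^j$. The coefficient $\bar u_j$ sums over the compositions of $j$ with all parts at most $\ell$, so $0\le\bar u_j\le u_j$.

\subsubsection*{Part 1: The Lower Estimate}
Let $v_j=u_jz_n^j$. This sequence is log-convex, hence convex. We have $v_\ell=\sum_{m=1}^\ell p_mz_n^mv_{\ell-m}$, and the weights $p_mz_n^m$ sum to one. So $v_\ell\ge v_j$ for some $j<\ell$. By convexity, $v_j$ is nondecreasing for $j\ge\ell-1$.

Put $Q_j=\sum_{j<m\le\ell}p_mz_n^m$ for $0\le j<\ell$. Then $\sum_jQ_j=M(z_n)$ and $\sum_jQ_jx^j=(1-P_n(z_nx))/(1-x)$. Multiply the last identity by $U(z_nx)$ and compare coefficients of $x^n$. Since $n-j\ge n-\ell+1\ge\ell$, we obtain
\[
1=\sum_{j=0}^{\ell-1}Q_j\bar u_{n-j}z_n^{n-j}\le\sum_{j=0}^{\ell-1}Q_jv_{n-j}\le M(z_n)v_n .
\]
Thus the first term of \eqref{eq:Gamma} is at most $u_n$.

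A composition of $n$ has at most one part larger than $n/2$. Therefore
\[
u_n\ge\sum_{0\le j,j'<n/4}u_j\,p_{n-j-j'}\,u_{j'}\ge\sum_i\kappa\mu_i^2c_i^{n-1}\Bigl(\sum_{0\le j<n/4}u_jc_i^{-j}\Bigr)^2 .
\]
By Lemma~\ref{lem:gf}(3), the second term of \eqref{eq:Gamma} is at most $34^2u_n$. Adding the two bounds gives $\Gamma_n\le1157u_n$.

\subsubsection*{Part 2: The Upper Estimate}
\emph{Step 1: Cutting at a marked time.} Let $\cL_0$ be the identity and $\cL_j=\cJ\cA^{j-1}$ for $j\ge1$. Assumption~\ref{ass:2} gives $\zero\preceq\cL_j\Hb\preceq\psi_j\Hb$. Fix $t\in\{0,\dots,n-1\}$ and expand $(\cG+\cJ)^{n-1}$ into words, with positions numbered $1,\dots,n-1$ from the right. In each word, let $j$ be the last position at most $t$ that holds $\cJ$, or $0$ if there is none. Let $j+m$ be the first position after $t$ that holds $\cJ$, or $n$ if there is none. With $j'=n-j-m$, grouping the words gives
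\[
\cA^{n-1}=\sum_{0\le j\le t<j+m\le n}\cL_{j'}^*\,\cG^{m-1}\cL_j .
\]
Moreover, $\la\cL_{j'}\Hb,\cG^{m-1}\cL_j\Hb\ra\le\psi_j\psi_{j'}k(m-1)$. Writing now $v_j=\psi_jz^j$, we get
\begin{equation}\label{eq:mark}
v_n\le3\sum_{0\le j\le t<j+m\le n}v_j\,r_mz^m\,v_{j'} .
\end{equation}
Call a term \emph{long} if $m>\ell$ and \emph{short} otherwise. Our goal is $v_n\lesssim\Delta$, where
\[
\Delta=\frac{U(z)}n+z^n\sum_{i:\ c_iz\ge1}\kappa\mu_i^2c_i^{n-1}U(1/c_i)^2 .
\]

\emph{Step 2: The long terms.} Here $j,j'\le\ell$. Split $r_m=\sum_i\kappa\mu_i^2c_i^{m-1}$ by modes. A mode with $c_iz\ge1$ contributes at most $3z^n\kappa\mu_i^2c_i^{n-1}W(1/c_i)^2$. Lemma~\ref{lem:res} applies to it, since $1/c_i\le z<z_n$. If $c_iz<1$, then $z^mc_i^{m-1}$ decreases in $m$, so for $m>\ell$,
\[
z^mc_i^{m-1}\le\frac2{\ell^2}\sum_{l=1}^\ell l\,z^lc_i^{l-1}.
\]
These modes together contribute at most $6W(z)^2M(z)/\ell^2$. By Lemmas~\ref{lem:res} and~\ref{lem:gf}(1), this is $\lesssim U(z)/n$. So for every $t$, the long terms sum to at most $C\Delta$.

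\emph{Step 3: The short terms when $n\le7$.} Take $t=n-\ell$, so that $j,j'\le\ell$. The short terms sum to at most $3P_n(z)W(z)^2$. This is $\lesssim U(z)/n$, because $U(z)\le2n\le14$ by Lemma~\ref{lem:gf}(2).

\emph{Step 4: The short terms when $n\ge8$.} Let $h=\lfloor n/8\rfloor\ge n/16$, and average \eqref{eq:mark} over $t\in\{h,\dots,2h-1\}$. Every short term has $j\le\ell$ and $h\le j'\le n-h$. A given pair $(j,m)$ occurs for at most $m$ values of $t$. Lemmas~\ref{lem:res} and~\ref{lem:gf}(1) now give
\begin{equation}\label{eq:self}
v_n\le C\Delta+\frac{3W(z)M(z)}h\max_{h\le j'\le n-h}v_{j'}\le C\Delta+C_1\max_{h\le j'\le n-h}v_{j'},
\end{equation}
where $C_1=3\cdot61\cdot16$. Choose $j_0\in\{1,\dots,h\}$ with $v_{j_0}\le W(z)/h\lesssim\Delta$. If $v_n\le(2C_1)^{16}v_{j_0}$, we are done. Otherwise, log-convexity gives for $h\le j'\le n-h$
\[
v_{j'}\le v_n\Bigl(\frac{v_{j_0}}{v_n}\Bigr)^{(n-j')/(n-j_0)}\le v_n\Bigl(\frac{v_{j_0}}{v_n}\Bigr)^{1/16}\le\frac{v_n}{2C_1}.
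\]
Then \eqref{eq:self} yields $v_n\le2C\Delta$. This proves \eqref{eq:free}.

Finally, take $z=e^{-1/n}z_n$. The sum in \eqref{eq:free} becomes the sum in \eqref{eq:Gamma}, and Lemma~\ref{lem:gf}(2) gives $U(z)/(nz^n)\le2e/(z_n^{n+1}P_n'(z_n))$. Hence $\psi_n\lesssim\Gamma_n$. \qed

\section{Proofs of Main Theorems, Propositions, and Corollaries}
\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:worst}}
The functional $\cR[v]$ is linear in $v$ with nonnegative coefficients, and $\psi_0=\Gamma_0=u_0$. With the parameters \eqref{eq:par}, Lemma~\ref{lem:red}(1) and Proposition~\ref{prop:key} give
\begin{equation}\label{eq:chain}
\EV\le3\cR[\psi]\lesssim\cR_\alpha\lesssim\cR[u].
\end{equation}
Together with \eqref{eq:bv}, this proves Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} follows from Lemma~\ref{lem:red}(2) and Proposition~\ref{prop:key}(1).

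For Corollary~\ref{cor:worst}, take the design of Lemma~\ref{lem:gauss} and set $y=\la\wb^*,\xb\ra+\xi$ with independent $\xi\sim\cN(0,\sigma^2)$. This model lies in $\mathfrak D$. Theorem~\ref{thm:upper} applies to all of $\mathfrak D$, and Theorem~\ref{thm:lower} applies to every $\cD_*$ with the parameters \eqref{eq:par}. \qed

\subsection{Proof of Corollaries~\ref{cor:all} and~\ref{cor:stable}}
We use the parameters \eqref{eq:par}, so $\kappa\ge1/2$ and $0\le\zeta\le2\kappa$. For $0<\gamma'\le\gamma$, let $c_i'$, $k'$, $b_t'$ and $F_t'$ be the quantities of Section~\ref{sec:setup} at the stepsize $\gamma'$. Put $r_n'=\kappa\gamma^2k'(n-1)$.

\begin{lemma}[Reduction to a Single Hop]\label{lem:transfer}
If $u_n\le Kr_n'$ for $1\le n\le T$, then $\EV\lesssim K(\gamma/\gamma')^2\Phi(\gamma')$.
\end{lemma}

\begin{proof}
Expanding $q_t^2$ gives the pair-midpoint identity of \citet{zhao2026},
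\[
F_t=\sum_{m,m'=t}^T\pi_m\pi_{m'}\,k\Bigl(\frac{m+m'}2-t\Bigr).
\]
Fix $t\ge1$ and $m,m'\in\{t,\dots,T\}$. Let $h=(m+m')/2-t$ and $h_0=\lfloor h\rfloor\le T-1$. The coefficient of $\pi_m\pi_{m'}$ in $\sum_{n=0}^{T-t}u_nF_{t+n}$ is
\[
\sum_{n=0}^{\min\{m,m'\}-t}u_nk(h-n)\le\sum_{n=0}^{h_0}\frac{u_np_{h_0+1-n}}{\kappa\gamma^2}=\frac{u_{h_0+1}}{\kappa\gamma^2}\le Kk'(h_0)\le2Kk'(h).
\]
The last step uses $h-h_0\le1/2$ and $c_i'\ge1/4$. Thus $\sum_nu_nF_{t+n}\le2KF_t'$. Since $b_t\le b_t'$, the claim follows from \eqref{eq:R} and \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\gamma'=(1-\varepsilon)\gamma$, and note that $\varepsilon=18\kappa\sum_i\mu_i$. We have $c_i'-c_i\ge\varepsilon\mu_i$ and $a_i-c_i\le2\kappa\mu_i^2\le\varepsilon\mu_i/2$. Hence $c_i'-a_i\ge\varepsilon\mu_i/2$ and $p_n\le r_n'$. We claim that
\begin{equation}\label{eq:pair}
\sum_{m=1}^{n-1}a_i^{m-1}(c_j')^{n-m-1}\le\frac{4\max\{c_i',c_j'\}^{n-1}}{\varepsilon\max\{\mu_i,\mu_j\}} .
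\end{equation}
Apply the bound $\sum_{m=1}^{n-1}x^{m-1}y^{n-m-1}\le\max\{x,y\}^{n-1}/|x-y|$ in three cases.
\begin{itemize}
\item If $\mu_j\le\mu_i$, use $c_j'-a_i\ge\varepsilon\mu_i/2$.
\item If $\mu_i<\mu_j\le2\mu_i$, first increase $c_j'$ to $c_i'$, and use $c_i'-a_i\ge\varepsilon\mu_j/4$.
\item If $\mu_j>2\mu_i$, first increase $a_i$ to $c_i'$, and use $c_i'-c_j'\ge(1-\varepsilon)(\mu_j-\mu_i)\ge\mu_j/4$.
\end{itemize}
This proves \eqref{eq:pair}. Multiplying it by $\kappa^2\mu_i^2\mu_j^2$ and summing gives
\[
\sum_{m=1}^{n-1}p_mr_{n-m}'\le\frac{8\kappa\sum_i\mu_i}\varepsilon\,r_n'\le\frac{r_n'}2 .
\]
Induction in \eqref{eq:seq} now yields $u_n\le2r_n'$ for all $n\ge1$. Lemma~\ref{lem:transfer} proves part (1).

For part (2), let $\vartheta=4\varepsilon$. The hypothesis gives $\vartheta\le1$ and $(1+\alpha b_0/\sigma^2)^\vartheta\le e$. For $0\le\mu\le1/2$,
\[
\log\frac{1-(1-\varepsilon)\mu}{1-\mu}\le2\varepsilon\mu\le\vartheta\log\frac{1-\mu/2}{1-\mu}.
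\]
The quantity $\gamma^{-2}\Phi(\gamma)$ is a sum of monomials in the variables $1-\gamma\lambda_i$, with nonnegative coefficients that do not depend on $\gamma$. H\"older's inequality therefore gives $\Phi(\gamma')\le4\Phi(\gamma)^{1-\vartheta}\Phi(\gamma/2)^\vartheta$. The right side of \eqref{eq:V} is nondecreasing in $\gamma$, and $b_t\le b_0$. Hence $\Phi(\gamma/2)\lesssim(1+\alpha b_0/\sigma^2)\Phi(\gamma)$, and so $\Phi(\gamma')\lesssim\Phi(\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
By Lemma~\ref{lem:transfer} with $\gamma'=\gamma$, it suffices to show $u_n\le K(\rho_0,\Lambda_0)r_n$ for $1\le n\le T$. Since $r_m$ decreases, $nr_n\le\rho<1$. Define $\theta>0$ by $e^{-\theta n}=nr_n$. Choose $B\ge2$, depending only on $\rho_0$, such that
\[
\frac{\rho_0}{1-3/(2B)}\le\rho_0+\frac{1-\rho_0}4,
\]
and let $I$ be the set of modes $j$ with $\mu_j\le B\theta$.

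\emph{Step 1: The modes in $I$ have little weight.} Let $i$ be the number of modes with $\mu_j>\theta/8$, and put $g=\log(1/(\gamma\lambda_{i+1}))>0$. For every mode $j$, the bounds $\kappa\ge\mu_j$ and $c_j\ge e^{-4\mu_j}$ give $e^{-\theta n}\ge\mu_j^3e^{-4n\mu_j}$. If $i<d$, take $j=i+1$ to get $\theta n\le3g+\theta n/2$. If $i=d$, take $j=d$ to get $\theta n\le4g$. In both cases $\theta n\le6g$.

For $j\ge i$, the definition of $\Lambda$ gives $\kappa j\mu_j\le\Lambda_0/g$. For $j\in I$ with $j<i$, we have $\mu_j\le8B\mu_i$, so $\kappa j\mu_j\le8B\Lambda_0/g$. Therefore
\[
n\kappa\sum_{j\in I}\mu_j^2\le n\kappa\int_0^\infty\min\Bigl\{B\theta,\frac{8B\Lambda_0}{\kappa gx}\Bigr\}^2dx=\frac{16B^2\Lambda_0\theta n}g\le96B^2\Lambda_0=:V .
\]

\emph{Step 2: An admissible point.} Let $z=e^{\theta-R/n}$ with $R=4e^{8V}(1+4V)/(1-\rho_0)$. For $j\in I$ we have $a_j/c_j\le1+8\kappa\mu_j^2\le e^{8V/n}$. The function $m\mapsto e^{\theta m}\sum_{j\in I}\kappa\mu_j^2c_j^{m-1}$ is convex. It is at most $4V/n$ at $m=0$ and at most $1/n$ at $m=n$. So the contribution of $I$ to $P_n(z)$ is at most
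\[
\frac{e^{8V}(1+4V)}n\sum_{m\ge1}e^{-Rm/n}\le\frac{1-\rho_0}4 .
\]
Now let $j\notin I$. Since $\rho<1$ forces $\kappa\mu_j<2/3$, we have $1-a_j\ge2B\theta/3$. Hence
\[
z^{-1}-a_j\ge1-\theta-a_j\ge\Bigl(1-\frac3{2B}\Bigr)(1-a_j)>0 .
\]
These modes contribute at most $\sum_{j\notin I}\kappa\mu_j^2/(z^{-1}-a_j)\le\rho_0/(1-3/(2B))$. Altogether $P_n(z)\le(1+\rho_0)/2$, and in particular $z<z_n$.

\emph{Step 3: Conclusion.} Apply \eqref{eq:free} at the point $e^{-1/n}z$ to the design of Lemma~\ref{lem:gauss}, for which $\psi_n=3u_n$. Every value of $U$ that appears is at most $2/(1-\rho_0)$. Thus
\[
u_n\lesssim\Bigl(\frac{e^{R+1}}{1-\rho_0}+\frac1{(1-\rho_0)^2}\Bigr)r_n .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}
For part (1), normalize $\|\bmeta_0\|=1$. Let $c=(1-\gamma)^2$ and $\nu=c+(d+1)\gamma^2$. Since $\cA\Ib=\nu\Ib$, we have
\[
\EV=\tfrac12(\nu^s-c^s),\qquad\Phi(\gamma')=\tfrac32(\gamma')^2\,d\,s\,(1-\gamma')^{2(s-1)} .
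\]
The ratio grows exponentially unless $(1-\gamma')^2\ge\nu$. That inequality implies $2(\gamma-\gamma')\ge(d+1)\gamma^2$, and hence $1-\gamma'/\gamma\ge\gamma d/2=\alpha\gamma\tr(\Hb)/6$.

For part (2), we have $T=s$ and $F_t=k(s-t)$, so $\Phi(\gamma)\le\sigma^2\gamma\tr(\Hb)$. Keeping only the terms with $t+n=s$ in $\cR[u]$, Lemma~\ref{lem:red}(2) gives $\EV\ge\frac12\gamma^2\sigma^2k(0)\sum_{n<s}u_n$. This diverges, because $\sum_{n\ge0}u_n=\sum_{j\ge0}\rho^j=\infty$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Truncated Generating Function]\label{lem:gf}
Let $\kappa>0$, $\zeta\ge0$ and $n\ge1$, with $U$ and $M$ as in Appendix~\ref{app:key}. For $0<z\le e^{-1/n}z_n$:
\begin{enumerate}
\item $M(z)U(z)\le n$;
\item $U(z)\le2n/M(z_n)\le2n$;
\item $\sum_{0\le j<n/4}u_jz^j\ge U(z)/34$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from $1\ge P_n(e^{1/n}z)\ge P_n(z)+M(z)/n$. For part (2), the bound $1-e^{-x}\ge x/2$ on $[0,1]$ gives
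\[
1-P_n(z)\ge\sum_{m\le\ell}p_mz_n^m(1-e^{-m/n})\ge\frac{M(z_n)}{2n},
\]
and $M(z_n)\ge P_n(z_n)=1$.

For part (3), let $x=e^{-16/n}z$. By part (1), $P_n(z)-P_n(x)\le16M(z)/n\le16(1-P_n(z))$, so $U(z)\le17U(x)$. It follows that
\[
\sum_{j\ge n/4}\bar u_jx^j\le e^{-4}U(z)\le17e^{-4}U(x)\le U(x)/2 .
\]
Hence $\sum_{j<n/4}u_jz^j\ge\sum_{j<n/4}\bar u_jx^j\ge U(x)/2\ge U(z)/34$.
\end{proof}

\begin{lemma}[Truncated Geometric Sums]\label{lem:geo}
Let $\ell\ge1$, $z>0$, $\tilde z=z/(1+3/\ell)$ and $S(a,z)=\sum_{m=1}^\ell z^ma^{m-1}$. If $0<c\le a$ and $(a-c)S(a,z)\le2$, then
\[
\frac1{S(c,\tilde z)}\ge\frac1{S(a,z)}+a-c .
\]
\end{lemma}

\begin{proof}
For all positive arguments, $1/S(a,z)=z^{-1}-a+(az)^\ell/S(a,z)$. If $az\le1$, then $S(a,z)\ge\ell z(az)^\ell$, and so
\[
\frac1{S(a,z)}+a-c\le\frac{1+1/\ell}z-c\le\frac1{\tilde z}-c\le\frac1{S(c,\tilde z)} .
\]
If $az>1$, then $z^ma^{m-1}$ increases in $m$ while $(1+3/\ell)^{-m}$ decreases. Chebyshev's sum inequality gives
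\[
S(c,\tilde z)\le S(a,\tilde z)\le\frac{S(a,z)}\ell\sum_{m\ge1}(1+3/\ell)^{-m}=\frac{S(a,z)}3 .
\]
Hence $1/S(c,\tilde z)\ge3/S(a,z)\ge1/S(a,z)+a-c$.
\end{proof}

\end{document}
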